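# Uniform Convergence Rates for Hamilton–Jacobi Reachability with Soft Constraints of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-constrained Hamilton–Jacobi reachability, introduced by Mballo, Lee, and Tomlin, verifies that a disturbed system can reach a target while spending limited time outside a soft constraint set. Its value function is approximated by replacing the indicator of violation with a ramp of width $\epsilon$. This approximation was stated to converge pointwise, with no rate. We show that, without a further hypothesis, convergence can fail on an open set. We then prove uniform convergence with a rate when the soft boundary satisfies a finite-order condition, described by a relative degree $\rho$ and a contact order $k$. On a horizon $T$ the error is $O(\epsilon^{\alpha})$, where $1/\alpha=k+(\lceil T/\tau_0\rceil-1)(\rho-1)$ and $\tau_0$ depends only on local bounds. No convexity, separation of the players' dynamics, or Isaacs condition is needed. The exponent is optimal when $\rho=1$ or $T\le\tau_0$. When $\rho\ge2$, its decay like $1/T$ is unavoidable in general. For time-invariant dynamics and a fixed compact smooth soft constraint, first-order convergence holds for all targets and hard constraints exactly when the Hamiltonian does not vanish on the outer normals.

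## I. Introduction

A verification method for a safety-critical system is useful only if the states it certifies are safe. Hamilton–Jacobi (HJ) reachability certifies states through the sign of the value of a differential game [3]. When that value is approximated, a pointwise guarantee requires a uniform error bound.

Mballo, Lee, and Tomlin [1] extended HJ reachability to soft constraints, such as recommended speed ranges, which may be violated for a limited total time. The resulting value function $W$ involves the integral of an indicator. They replace the indicator with a Lipschitz ramp and compute the regularized value $W_\epsilon$ from a variational inequality. Their main approximation result [1, Theorem 2] states that $W_\epsilon\to W$ pointwise and in measure. Its error bound is defined through all strategies of the game and gives no rate.

This paper estimates $W-W_\epsilon$ in the uniform norm. The difficulty is that optimal trajectories may slide along the soft boundary, so the time they spend in the ramp need not be small. We show instead that one of the players can leave the ramp at a small price, and we follow the effect of that maneuver on later contacts with the boundary.

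### A. Contributions

1) We give a smooth input-affine game, satisfying the hypotheses of [1], in which $W_\epsilon$ stays away from $W$ on an open set (Proposition 1). An additional hypothesis is therefore necessary.

2) For soft constraints of finite order, we prove a uniform convergence rate and Hölder continuity of $W$ (Theorem 1). The condition covers classes of corners, constraints of any relative degree, and tangential contacts. It yields quantified inner and outer approximations of the reach–avoid set.

3) We prove lower bounds (Theorem 2). The exponent is optimal for relative degree one and for short horizons. For higher relative degree it must, in general, deteriorate like $1/T$. In the smooth time-invariant case we characterize first-order convergence.

4) We verify the condition for the point-mass landing model of [1] and give a criterion for its fixed-wing model.

### B. Related Work

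**Soft-constrained reachability.** The closest work is [1]. Its sequel [2] treats continuous violation costs, their parameter dependence, and their limit toward the indicator. Hirsch et al. [4] show that the disturbance's instantaneous advantage can invalidate level-set theorems on the zero level set. Our counterexample uses the same advantage, but produces a gap in the value itself.

**Time of crisis.** With one player, minimizing the time outside a set is the problem of Doyen and Saint-Pierre [5]. Convergence of its regularizations, and the resulting optimality conditions, are studied in [6], [7].

**Discontinuous Isaacs equations.** Garavello and Soravia [8] and De Zan and Soravia [9] study extremal solutions and uniqueness for equations with discontinuous coefficients. Approximation from both sides and first-order transversality conditions are familiar from that literature.

**State constraints.** Under inward-pointing conditions [10], a slightly infeasible trajectory has a feasible neighbor. This has been extended to games in which each player controls its own state [12] and to Lie-bracket conditions [13]. Our treatment of corners adapts the push-and-delay construction used in [11]. Our pairing of trajectories rests on the stability and extremal aiming ideas of Krasovskii and Subbotin [14], [15].

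To our knowledge, none of these works gives uniform rates for games with a violation-time budget, or identifies the dependence of the exponent on the horizon.

## II. Problem Formulation

### A. System Dynamics and Game Structure

Let $\Omega=[0,T]\times\mathbb R^n$, with points $\zeta=(t,x)$, and consider
$$\dot x(s)=f(s,x(s),\mathbf a(s),\mathbf b(s)),\qquad x(t)=x. \tag{1}$$
The inputs are measurable, with values in nonempty compact sets $\mathbb A$ and $\mathbb B$. As in [1], $f$ is bounded, uniformly continuous, and $L$-Lipschitz in $x$. Put $F=(1,f)$, and let $M\ge1$ bound $|F|$.

Player A chooses a control $\mathbf a\in\mathcal A_t$. Player B responds with $\mathbf b=\delta[\mathbf a]$, where $\delta\in\Delta_t$ is nonanticipative: controls that agree a.e. on $[t,s]$ receive responses that agree a.e. on $[t,s]$. Define
$$H(\zeta,p)=\min_{a}\max_{b}\,p\cdot f(\zeta,a,b),\qquad \widehat H(\zeta,\nu)=\min_{a}\max_{b}\,\nu\cdot F(\zeta,a,b).$$
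We write $D$ for the space–time gradient, $\nabla$ for the spatial gradient, and $\mu$ for Lebesgue measure.

### B. Target and Constraint Sets

The target $\mathbb T$, hard constraint $\mathbb C_1$, and soft constraint $\mathbb C_2$ are nonempty closed proper subsets of $\Omega$. This includes the compact sets of [1]. Their Euclidean signed distance functions in $\Omega$ are $g$, $c_1$, and $c_2$. Each is $1$-Lipschitz and is nonpositive exactly on its set. Boundaries and open balls $B(\zeta,r)$ are taken relative to $\Omega$.

### C. Soft-Constrained Reach–Avoid Problem

**Definition 1** ([1]). For $Q\in[0,T]$, a point $(t,x)$ belongs to $\widetilde{\mathcal{RA}}_Q$ if, for every $\delta\in\Delta_t$, there are $\mathbf a\in\mathcal A_t$ and $\tau\in[t,T]$ with the following properties. The trajectory lies in $\mathbb T\cap\mathbb C_2$ at time $\tau$. On $[t,\tau]$ it stays in $\mathbb C_1$ and spends time at most $Q$ outside $\mathbb C_2$.

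For a Borel function $h:\Omega\to[0,1]$ and a continuous path on $[t,T]$, set
$$J_h(x(\cdot),z)=\min_{\tau\in[t,T]}\max\Big\{\max_{s\in[t,\tau]}c_1(s,x(s)),\ c_2(\tau,x(\tau)),\ g(\tau,x(\tau)),\ \int_t^\tau h(s,x(s))\,ds-z\Big\}.$$
Let $W[h](t,x,z)=\sup_{\delta}\inf_{\mathbf a}J_h$, evaluated along (1). The exact and regularized values of [1] are
$$W=W[\mathbf 1_{\{c_2>0\}}],\qquad W_\epsilon=W[h_\epsilon],\qquad h_\epsilon=\min\{1,\max\{0,c_2/\epsilon\}\}.$$
The definitions give
$$\{W(\cdot,\cdot,Q)<0\}\subseteq\widetilde{\mathcal{RA}}_Q\subseteq\{W(\cdot,\cdot,Q)\le0\}. \tag{2}$$

## III. Limitation of the Existing Convergence Theory

Let $E_{\epsilon,t,x}(\mathbf a,\delta[\mathbf a])$ be the set of times at which $0<c_2<\epsilon$ along the trajectory, and put
$$b_\epsilon(t,x)=\mu\Big(\bigcup_{\delta}\bigcap_{\mathbf a}E_{\epsilon,t,x}(\mathbf a,\delta[\mathbf a])\Big).$$
Parts 3–5 of [1, Theorem 2] assert that $W_\epsilon\to W$ pointwise and in measure, and that $|W-W_\epsilon|\le b_\epsilon$. Part 1 of [1, Theorem 4] asserts that $\{W_\epsilon(\cdot,\cdot,Q)\le-b_\epsilon\}\subseteq\widetilde{\mathcal{RA}}_Q$. These assertions do not hold in that generality.

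**Proposition 1.** There is a planar game with smooth input-affine dynamics, convex input sets, and smoothly moving discs as target and constraints, with the following property. For all $\epsilon>0$, $t\in[0,\frac14]$, $|x|\le\frac14$, and $Q\in[\frac14,\frac12]$,
$$W_\epsilon(t,x,Q)\le-\tfrac1{11},\qquad b_\epsilon(t,x)=0,\qquad W(t,x,Q)\ge\tfrac12 .$$
A second game, with the same sets and the same Hamiltonian, has $W\le-\frac1{11}$ at these points.

*Proof.* See Appendix A.

By (2), the initial conditions of the first game are unsafe, although the test of [1] certifies them. The argument in [1] bounds a difference of two sup–inf values by the sup–inf of the difference, which is not valid in general. The second game shows that no approximation that sees the dynamics only through $H$ can converge to $W$ for all games.

## IV. Convergence Rates for the Soft-Constrained Value Function

### A. Two-Sided Regularization

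We pair $W_\epsilon$ with a value whose ramp lies inside the soft constraint:
$$W^\epsilon=W[h^\epsilon],\qquad h^\epsilon=\min\{1,\max\{0,1+c_2/\epsilon\}\}.$$
It is computed exactly as $W_\epsilon$ is, with $h^\epsilon$ in the budget dynamics. The following facts need no additional hypothesis.

**Proposition 2.**

1) For every $\epsilon>0$, we have $W_\epsilon\le W\le W^\epsilon$. Consequently
$$\mathcal I_Q^\epsilon:=\{W^\epsilon(\cdot,\cdot,Q)<0\}\ \subseteq\ \widetilde{\mathcal{RA}}_Q\ \subseteq\ \mathcal O_Q^\epsilon:=\{W_\epsilon(\cdot,\cdot,Q)\le0\}.$$

2) Fix a compact set $\mathcal D\subset\Omega\times\mathbb R$, and replace $c_2$ by $c_2-\lambda$ in the payoffs. Then $\int_{\mathcal D}(W^\epsilon-W_\epsilon)\to0$ for all but countably many $\lambda\in\mathbb R$. For almost every $\lambda$, the integral is $O(\epsilon)$.

*Proof.* See Appendix B.

Part 2 is an instance of the classical monotonicity argument for generic levels. It gives no information about a prescribed constraint or a particular state. For these we need the geometry of the boundary.

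### B. Soft Constraints of Finite Order

Fix $\kappa\in(0,1]$ and $\Lambda\ge1$, and let $O\subseteq\Omega$ be open and convex.

A *crossing face* is a function $\varphi\in C^1(O)$ with $|D\varphi|\le\Lambda$ such that $D\varphi\cdot F\ge\kappa$ throughout $O\times\mathbb A\times\mathbb B$, or $D\varphi\cdot F\le-\kappa$ throughout.

A *chain of length $\rho$* consists of functions $\psi_0,\dots,\psi_{\rho-1}\in C^1(O)$ whose gradients are bounded by $\Lambda$ and $\Lambda$-Lipschitz, and which satisfy
$$D\psi_j(\zeta)\cdot F(\zeta,a,b)=\psi_{j+1}(\zeta)\qquad\text{for all }\zeta,a,b\text{ and }0\le j\le\rho-2. \tag{3}$$
Thus the inputs do not appear before the $\rho$th time derivative of $\psi_0$. We write $\psi=\psi_{\rho-1}$.

**Definition 2.** The set $O$ is a *chart* if
$$\mathbb C_2\cap O=\{\zeta\in S:\ \varphi_i(\zeta)\le0\text{ for all }i\},$$
where there are at most $\Lambda$ crossing faces $\varphi_i$, possibly none, and $S\subseteq O$ has one of the following types.

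- **Type I, of order $(1,1)$.** There is a closed convex cone $K\subset\mathbb R^{1+n}$, containing the ball of radius $\kappa$ about a unit vector $v$, such that $(S+K)\cap O\subseteq S$. Either $\widehat H(\zeta,\nu)\le-\kappa|\nu|$ for all $\zeta\in O$ and all $\nu$ in the polar cone $K^\circ$, or $\widehat H(\zeta,\nu)\ge\kappa|\nu|$ for all of them. In addition, $f$ is $\Lambda$-Lipschitz in $(t,x)$ on $O$.

- **Type II, of order $(\rho,\rho)$.** Here $S=\{\psi_0\le0\}$ for a chain of length $\rho$, and $|\widehat H(\zeta,D\psi(\zeta))|\ge\kappa$ on $O$.

- **Type III, of order $(\rho,k)$ with $k\ge\rho$.** Here $S=\{\psi_0\le0\}$ for a chain of length $\rho$. There is a continuous field $f^*$ on $O$ such that $H(\zeta,p)=p\cdot f^*(\zeta)$ whenever $|p-\nabla\psi(\zeta)|\le\kappa$. Along every solution of $\dot x=f^*$ in $O$, the function $\psi_0$ is $C^k$ in time, and its $k$th derivative has absolute value at least $\kappa$.

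Type I allows corners. In Type II, one of the two players can dictate the sign of the $\rho$th derivative of the constraint. Type III allows points at which this authority passes from one player to the other. Its linearity requirement holds locally for input-affine systems with box input sets, provided every input enters the derivative of $\psi$ with a nonzero coefficient.

**Definition 3.** Let $1\le\rho\le k$ be integers. The soft constraint is *$(\rho,k)$-regular* if there are constants $r>0,\kappa,\Lambda$ such that every ball $B(\zeta,r)$ either misses $\partial\mathbb C_2$ or is a chart of some order $(\rho',k')$ with $\rho'\le\rho$ and $k'\le k$.

Open convex subsets of charts are charts. By the Lebesgue number lemma, a compact boundary is therefore regular as soon as each of its points lies in some chart.

### C. Uniform Error Bounds

**Theorem 1.** Suppose the soft constraint is $(\rho,k)$-regular. There is $\tau_0>0$, depending only on $M,L,r,\kappa,\Lambda,k$, such that the following hold with
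$$N=\lceil T/\tau_0\rceil,\qquad \alpha=\frac1{k+(N-1)(\rho-1)} .$$

1) For all $\epsilon\in(0,1]$, everywhere on $\Omega\times\mathbb R$,
$$0\le W-W_\epsilon\le W^\epsilon-W_\epsilon\le C\epsilon^\alpha .$$

2) Whenever $M|t-t'|+|x-x'|\le1$,
$$|W(t,x,z)-W(t',x',z')|\le C\big(|t-t'|+|x-x'|\big)^\alpha+|z-z'| .$$

The constant $C$ depends only on the listed constants and $T$. In particular, it does not depend on the target or the hard constraint.

*Proof.* See Appendix C.

For $\rho=1$, the exponent is $1/k$ on every horizon. For $\rho=k=1$, the error is $O(\epsilon)$ and $W$ is Lipschitz, although the budget dynamics are discontinuous.

For $\rho\ge2$, removing an overshoot $d$ within time $\theta$ can require a state deviation of order $d\theta^{1-\rho}$. That deviation may become the overshoot at the next contact with the boundary. This is the source of the term $(N-1)(\rho-1)$.

**Corollary 1.** Under the hypothesis of Theorem 1, with all functions evaluated at $z=Q$,
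$$\{W<-C\epsilon^\alpha\}\subseteq\{W_\epsilon<-C\epsilon^\alpha\}\subseteq\mathcal I_Q^\epsilon\subseteq\widetilde{\mathcal{RA}}_Q\subseteq\mathcal O_Q^\epsilon\subseteq\{W\le C\epsilon^\alpha\}.$$
If $\mathbb C_1$ is compact and $\mu\{W(\cdot,\cdot,Q)=0\}=0$, then $\mu(\mathcal O_Q^\epsilon\setminus\mathcal I_Q^\epsilon)\to0$.

*Proof.* See Appendix D.

Uniform convergence, without a rate, survives some singular boundary points. A *relaxed path* is a solution of $\dot x\in\operatorname{co}f(s,x,\mathbb A,\mathbb B)$.

**Proposition 3.** Let $\mathbb C_2$ be compact, and let $\Sigma$ be the set of boundary points that lie in no chart, whatever the constants. If $\mu\{s:(s,x(s))\in\Sigma\}=0$ for every relaxed path, then $W_\epsilon$ and $W^\epsilon$ converge uniformly to $W$.

*Proof.* See Appendix D.

### D. Sharpness

**Theorem 2.** Each lower bound below holds for some $c>0$ and all sufficiently small $\epsilon$.

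1) For every $k\ge1$ and $T>0$, there is a $(1,k)$-regular problem with $\sup(W-W_\epsilon)\ge c\,\epsilon^{1/k}$.

2) There is a time-periodic system in $\mathbb R^3$, with a half-space as soft constraint, that is $(2,2)$-regular with constants independent of $T$ and has the following property. For each $T\in\{4,8,12,\dots\}$, some target and hard constraint give $\sup(W-W_\epsilon)\ge c\,\epsilon^{4/T}$.

3) Let $f$ and $\mathbb C_2$ be time-invariant, with $\mathbb C_2$ compact and $c_2$ of class $C^{1,1}$ near its boundary. If $H(x,\nabla c_2(x))\ne0$ at every boundary point, then $\sup(W-W_\epsilon)=O(\epsilon)$ for every target and hard constraint. Otherwise, some target and hard constraint give $\sup(W-W_\epsilon)\ge c\sqrt\epsilon$.

*Proof.* See Appendix E.

The regularity classes grow with $\rho$ and $k$. Part 1 therefore shows that $\alpha$ is optimal when $\rho=1$ or $N=1$. Part 2 shows that the order $1/T$ is optimal whenever $\rho\ge2$. We do not determine the best $\tau_0$.

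## V. Examples

We check the hypothesis analytically for the two models of [1]. In both, the dynamics are truncated far from the speed limits to make them bounded and Lipschitz.

### A. Landing of a Point Mass

The model is $\dot y=v$, $\dot v=a-9.8+b$, with $|a|\le60$ and $|b|\le10$. The soft constraint is the box $|v|\le10$, $0\le y\le18$. We have $\widehat H(\zeta,Dv)=-59.8$ and $\widehat H(\zeta,-Dv)=-40.2$.

The speed faces are therefore of Type II and order $(1,1)$. The altitude faces have order $(1,1)$ where $v\ne0$ and order $(2,2)$ where $v=0$. At the corners they are crossing faces. The box is $(2,2)$-regular, so $W$ is Hölder continuous and $W_\epsilon$ converges uniformly.

The altitude limits are also hard constraints in [1]. Replacing the box by the slab $|v|\le10$ therefore changes none of the sets $\widetilde{\mathcal{RA}}_Q$. The slab is $(1,1)$-regular, so this formulation has a Lipschitz value and error $O(\epsilon)$.

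### B. Emergency Landing of a Fixed-Wing Aircraft

Take the airspeed slab $66\le V\le78$ as the soft constraint. Suppose the lift and drag coefficients are $C^1$, and the drag coefficient has positive derivative on the closed range of angles of attack.

For $p$ near $\pm\nabla V$, the optimal angle of attack and wind force are then fixed endpoints of their ranges. Thus $H=p\cdot f^*$, with one smooth field $f^*$ for each face. Along $f^*$, the equality $\dot V=0$ implies $\ddot V=-9.8\,\dot\gamma\cos\gamma$, where $\gamma$ is the flight-path angle.

Suppose that, along $f^*$, the quantities $\dot V$ and $\dot\gamma\cos\gamma$ have no common zero on the corresponding face. Then the slab is $(1,2)$-regular. The constants are uniform because the dynamics are periodic in $\gamma$ and independent of altitude. Under these conditions on the coefficients, the error is $O(\sqrt\epsilon)$ on every horizon.

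## VI. Conclusion

Regularizing a violation-time budget does not always recover the exact game. For soft constraints of finite order it does so uniformly, at a rate governed by the contact order, the relative degree, and the horizon. The bounds concern regularization only. Combining them with the discretization error of a grid solver remains to be done.

## Appendix

### A. Proof of Proposition 1

Let $T=6$, $\mathbb A=[-2,2]^2$, $\mathbb B=[-1,1]$, and
$$\dot x_1=a_1+b,\qquad \dot x_2=u_1(s)\,a_2+u_2(s)\,\frac{x_1^2}{1+x_1^2}.$$
Here $u_1,u_2\ge0$ are smooth, have integral $1$, and are supported in $[\frac14,\frac12]$ and $[2,3]$, respectively.

Choose a smooth $m:[0,6]\to[-1,1]$ equal to $0$ on $[0,\frac12]\cup[5,6]$, to $1$ on $[1,2]$, and to $-1$ on $[3,4]$. At time $s$, the soft constraint is the closed unit disc about $(0,m(s))$. The target is the closed unit disc about $(10(6-s),0)$. The hard constraint is $|x|\le100$.

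*Lower bound on $W$.* Let Player B use $b=1$ when $a_1\ge0$ and $b=-1$ otherwise. Then $|\dot x_1|\ge1$ a.e. A Lipschitz function has zero derivative a.e. on its zero set, so $x_1\ne0$ a.e. It follows that $x_2(3)>x_2(2)$. Hence $x_2(2)<0$ or $x_2(3)>0$.

The coordinate $x_2$ is constant on $[1,2]$, where the soft constraint requires $x_2\ge0$. It is also constant on $[3,4]$, where the constraint requires $x_2\le0$. So the violation time is at least $1$ if $\tau\ge4$.

If $\tau\le4$, then $|x_1(\tau)|\le13$, whereas target points with time at most $4.5$ have $x_1\ge14$. Thus $g\ge\frac12$ at time $\tau$. In both cases the payoff is at least $\frac12$.

*Upper bound on $W_\epsilon$.* Fix $\delta$ and a small $\sigma>0$. Let $a_2\equiv-x_2(t)$. Every $\sigma$ time units, reset $a_1$ to $-2$ if $x_1\ge0$ and to $2$ otherwise. Since $\delta$ is nonanticipative, this defines a control step by step. Induction gives
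$$|x_1(s)|\le\max\{\tfrac14-(s-t),\,3\sigma\}.$$
The state satisfies the soft constraint until time $\frac12$. Afterward it is within $O(\sigma)$ of the origin, which always satisfies that constraint. Hence $\int h_\epsilon=O(\sigma/\epsilon)$. We have $c_2(6,0)=-1$ and $g(6,0)\le-\frac1{11}$. Taking $\tau=6$ and letting $\sigma\to0$ gives $W_\epsilon\le-\frac1{11}$.

*The margin.* Fix $\delta$ and $s$. If $s\le\frac12$, the control above gives $c_2\le0$ at time $s$. If $s>\frac12$, the same holds with the constant input $a_2\equiv m(s)-x_2(t)$. Thus $\bigcap_{\mathbf a}E_{\epsilon,t,x}$ is empty for each $\delta$, and $b_\epsilon=0$.

*The second game.* Take $\mathbb A=[-1,1]\times[-2,2]$ and $\mathbb B=\{0\}$. The first coordinate contributes $-|p_1|$ to $H$ in both games. Player A can now reach the origin by time $\frac12$ without violation and stay there. Hence $W\le-\frac1{11}$. ∎

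### B. Proof of Proposition 2

Part 1 follows from $h_\epsilon\le\mathbf 1_{\{c_2>0\}}\le h^\epsilon$ and (2).

For part 2, indicate the shift by a subscript $\lambda$. The function $\sup_\epsilon W_{\epsilon,\lambda}$ is lower semicontinuous and locally bounded. Its integral $I(\lambda)$ over $\mathcal D$ is therefore finite, and it is nonincreasing in $\lambda$. Comparing payoffs gives $W^\epsilon_\lambda\le W_{\epsilon,\lambda-\epsilon}$ and $W_{\epsilon,\lambda}\ge W_{\lambda+\epsilon}$. Hence
$$\int_{\mathcal D}(W^\epsilon_\lambda-W_{\epsilon,\lambda})\le I(\lambda-\epsilon)-I(\lambda+\epsilon).$$
A monotone function is continuous outside a countable set and differentiable almost everywhere. ∎

### C. Proof of Theorem 1

We construct one path whose payoff bounds $W^\epsilon$ from above and another whose payoff bounds $W_\epsilon$ from below. We steer them so that the first payoff exceeds the second by at most $C\epsilon^\alpha$.

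#### 1) Upper and lower paths

Given $h$, augment a path to $X=(x,z)$ by $\dot z=-h(s,x)$. Put $G=\max\{c_2,g,-z\}$ and $m_\tau=\max_{s\in[t,\tau]}c_1(s,x(s))$. For $u\in\mathbb R$, define
$$\Phi_{t,s}(u)=\min\Big\{\min_{\tau\in[t,s]}\max\{m_\tau,G(\tau,X(\tau))\},\ \max\{m_s,u\}\Big\}.$$
This map is nondecreasing and $1$-Lipschitz in $u$, and continuous in $s$ and in the path. Distributing max over min gives $\Phi_{t,s}\circ\Phi_{s,s'}=\Phi_{t,s'}$.

We use the standard dynamic programming principle for reach–avoid games [3], applied to the augmented system as in [1, Proposition 8]. If $h$ is Lipschitz, then $W[h]$ is continuous and, for $t\le s\le T$,
$$W[h](t,x,z)=\sup_\delta\inf_{\mathbf a}\ \Phi_{t,s}\big(W[h](s,X(s))\big). \tag{4}$$
The definition also gives $c_1\le W[h]\le\max\{c_1,G\}$, with equality on the right at time $T$.

A relaxed path starting at time $t$ and augmented with $h^\epsilon$ is an *upper path* if
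$$W^\epsilon(t,X(t))\le\Phi_{t,s}\big(W^\epsilon(s,X(s))\big)$$
for every $s$ in its interval. A *lower path* is defined with $h_\epsilon$, $W_\epsilon$, and the reverse inequality. Both classes are closed under stopping early and under concatenation. If an upper path $x(\cdot)$ and a lower path $y(\cdot)$ run from $t$ to $T$ with initial budget $z$, then
$$W^\epsilon(t,x(t),z)\le J_{h^\epsilon}(x(\cdot),z),\qquad W_\epsilon(t,y(t),z)\ge J_{h_\epsilon}(y(\cdot),z). \tag{5}$$

**Lemma 1.** Let $t_x,t_y\in[0,T-\ell]$, and let $p,q:[0,\ell]\times\mathbb R^{2n}\to\mathbb R^n$ be continuous. From any initial states and budgets, there are an upper path $x$ on $[t_x,t_x+\ell]$ and a lower path $y$ on $[t_y,t_y+\ell]$ such that, for a.e. elapsed time $\sigma$,
$$p\cdot\dot x\le H(t_x+\sigma,x,p),\qquad q\cdot\dot y\ge H(t_y+\sigma,y,q). \tag{6}$$
Here $x=x(t_x+\sigma)$, $y=y(t_y+\sigma)$, and $p,q$ are evaluated at $(\sigma,x,y)$.

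*Proof.* Divide $[0,\ell]$ into intervals of equal length $\Delta$. At the start of each interval, freeze the times, the states, and $p,q$.

For $x$, choose $a$ attaining the minimum in $H(\cdot,x,p)$. Play this constant control against a strategy that is $\Delta^2$-optimal in (4) for $W^\epsilon$.

For $y$, uniform continuity provides a finitely valued Borel map $\beta:\mathbb A\to\mathbb B$ with
$$q\cdot f(\cdot,y,a,\beta(a))\ge H(\cdot,y,q)-\Delta\qquad\text{for all }a.$$
Use the strategy $\delta[\mathbf a]=\beta\circ\mathbf a$, and a control that is $\Delta^2$-optimal against it in (4) for $W_\epsilon$.

By the composition rule, the resulting trajectories satisfy the upper and lower path inequalities at all nodes, with error at most $\ell\Delta$. They satisfy (6) with an error that tends to zero uniformly as $\Delta\to0$.

Along a subsequence, the augmented trajectories converge uniformly and their derivatives converge weak-* in $L^\infty$. The limits are relaxed paths. The path inequalities pass to the limit by continuity. The inequalities (6) pass to the limit after integration over any subinterval. ∎

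The proof uses $p,q$ only at states reachable with speed at most $M$, so they need only be defined there.

We also need the classical sublevel estimate; see [16].

**Lemma 2.** Let $j\ge1$ and $u\in C^{j-1}$ on a compact interval. If $u^{(j-1)}$ is Lipschitz and $u^{(j)}\ge\kappa$ a.e., then $\mu\{|u|\le d\}\le C_j(d/\kappa)^{1/j}$. The same holds if $u^{(j)}\le-\kappa$ a.e.

*Proof.* If the set has measure $\ell>0$, it contains $j+1$ points with gaps at least $\ell/j$. The divided difference of $u$ at these points is an average of $u^{(j)}/j!$, so its absolute value is at least $\kappa/j!$. By its explicit formula, that absolute value is at most $(j+1)d(j/\ell)^j$. ∎

#### 2) One time step

**Lemma 3.** There are $\tau_0,\theta_0\in(0,1]$ and $\Gamma\ge e^L$, depending only on $M,L,r,\kappa,\Lambda,k$, with $M\tau_0\le r/4$ and the following property. Suppose
$$0<\theta\le\theta_0,\qquad 0<\epsilon\le d\le\theta^k,\qquad |x-y|\le d,\qquad t<t_1\le\min\{T,t+\tau_0\}.$$
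Suppose also that $O=B((t,x),r)$ misses $\partial\mathbb C_2$ or is a chart of order $(\rho',k')$, with $\rho'\le\rho\le k$ and $k'\le k$. Then, for any initial budgets, there are an upper path from $(t,x)$ and a lower path from $(t,y)$ such that, for all $s\in[t,t_1]$,
$$|x(s)-y(s)|\le\Gamma d\theta^{1-\rho},\qquad \int_t^s\big[h^\epsilon(\sigma,x(\sigma))-h_\epsilon(\sigma,y(\sigma))\big]\,d\sigma\le\Gamma\theta. \tag{7}$$

*Proof.* Put $\eta=\Gamma_0d\theta^{1-\rho}$, with $\Gamma_0>\Lambda$ to be chosen. Then $\Gamma_0d\le\eta\le\Gamma_0\theta$. We choose $\tau_0$ small, then $\Gamma_0$ large, then $\theta_0$ small. In this proof, the constants $C,C_0,C_1,C_2$ do not depend on these three choices.

We require $M\tau_0\le r/4$ and $\theta_0\le r/4$. Every point of $\Omega$ within $\epsilon$ of either path then lies in $O$. We will prove (7) with right-hand sides $C\eta$ and $C(\eta+\theta)$, which suffices with $\Gamma$ a large multiple of $\Gamma_0$.

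**Away from the boundary.** Apply Lemma 1 with $p=q=x-y$. Then $\frac{d}{ds}|x-y|^2\le2L|x-y|^2$, so
$$|x(s)-y(s)|\le e^{L(s-t)}d. \tag{8}$$
This construction is available on any time interval and needs no chart. If $O$ misses the boundary, then $c_2$ has the same sign on both paths and $|c_2|\ge\epsilon$ there. The integrand in (7) vanishes.

**Bad pairs.** Now let $O$ be a chart. Call a pair of points $\zeta_x,\zeta_y$ on the two paths *bad* if $h^\epsilon(\zeta_x)>h_\epsilon(\zeta_y)$. For such a pair, $c_2(\zeta_x)>-\epsilon$ and $c_2(\zeta_y)<\epsilon$. So there are $\zeta'\notin\mathbb C_2$ within $\epsilon$ of $\zeta_x$ and $\zeta\in\mathbb C_2$ within $\epsilon$ of $\zeta_y$. One of the following holds:

- (a) $\varphi_i(\zeta')>0\ge\varphi_i(\zeta)$ for some $i$;
- (b) $\zeta'\notin S$ and $\zeta\in S$.

All pairs considered below satisfy $|\zeta_x-\zeta_y|\le C\eta$. Case (a) then forces $|\varphi_i(\zeta_x)|\le C\eta$. Along a relaxed path, $\varphi_i$ is monotone with speed at least $\kappa$. Hence (a) occurs for a total time at most $C\eta$. It remains to control (b).

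**Type I.** If $t_1-t\le\eta$, any upper and lower paths satisfy the required bounds. Assume $t_1-t>\eta$, and suppose first that $\widehat H\le-\kappa|\nu|$ on $K^\circ$.

Move only the upper path during $[t,t+\eta]$. Let $\xi(s)=(s-t,x(s)-x(t))$, and let $\nu(s)$ be the projection of $\xi(s)-\kappa(s-t)v$ onto $K^\circ$. Apply Lemma 1 with $p$ equal to the spatial part of $\nu$. Projection onto $K^\circ$ is the gradient of $\frac12\operatorname{dist}(\cdot,K)^2$, so
$$\frac{d}{ds}\,\tfrac12\operatorname{dist}\big(\xi-\kappa(s-t)v,\,K\big)^2=\nu\cdot(\dot\xi-\kappa v)\le-\kappa|\nu|+\kappa|\nu|=0. \tag{9}$$
Thus $\bar\xi:=\xi(t+\eta)\in\kappa\eta v+K$. Consequently $K$ contains the ball of radius $\kappa^2\eta$ about $\bar\xi$.

Next, for $s\in[t,t_1-\eta]$, pair $\zeta_x=(s+\eta,x(s+\eta))$ with $\zeta_y=(s,y(s))$. Write $\zeta_x-\zeta_y=\bar\xi+(0,e)$, so that $|e(t)|\le d$. Lemma 1 with $p=q=e$ gives
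$$\frac{d}{ds}\,\tfrac12|e|^2\le\Lambda|e|\,(|e|+M\eta),\qquad\text{hence}\qquad |e|\le C(d+\eta\tau_0).$$
For $\tau_0$ small and $\Gamma_0$ large, $|e|+2\epsilon\le\kappa^2\eta$. Every bad pair then has $\zeta'-\zeta\in K$, which excludes (b).

Extend the lower path to $t_1$ by Lemma 1. Since speeds are bounded, $|x(s)-y(s)|\le C\eta$ on $[t,t_1]$. The time shift changes the integral in (7) by at most $2\eta$, so that integral is at most $C\eta$.

If instead $\widehat H\ge\kappa|\nu|$ on $K^\circ$, move the lower path first. Take $\xi(s)=-(s-t,y(s)-y(t))$, and let $q$ be the spatial part of $\nu$. Then $\nu\cdot\dot\xi\le-\kappa|\nu|$, so (9) holds again. Pair $\zeta_x=(s,x(s))$ with $\zeta_y=(s+\eta,y(s+\eta))$ and argue as before, extending the upper path at the end.

**A monotone quantity for Types II and III.** For two relaxed paths $x,y$ in $O$, set
$$e=x-y,\qquad E=(|e|^2+d^2)^{1/2},\qquad w=\psi(s,y)-\psi(s,x).$$
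Let $\chi\in C^1(\mathbb R)$ satisfy $0\le\chi'\le1$. Let $\gamma(s)\in(0,1]$ satisfy $\dot\gamma=-C_0$, where $C_0=L(1+\Lambda)+\Lambda M$. Put
$$p=q=\gamma\,e/E+\chi'(w)\,\nabla\psi, \tag{10}$$
with $\nabla\psi$ evaluated on either one of the two paths. If (6) holds at equal times, then
$$\gamma E-\chi(w)\quad\text{is nonincreasing.} \tag{11}$$
Indeed, $-\dot w\le\nabla\psi\cdot\dot e+\Lambda M|e|$, while (6) gives $p\cdot\dot e\le L|p||e|$. Therefore
$$\gamma\dot E-\chi'(w)\dot w\le p\cdot\dot e+\Lambda M|e|\le C_0E=-\dot\gamma E .$$

We also record two consequences of the chain structure. First, by (3), the function $\psi_0(s,y)-\psi_0(s,x)$ has $(\rho'-1)$th derivative $w$. If the paths start within $d$ of each other, its lower derivatives are initially bounded by $\Lambda d$. Taylor's formula gives
$$w\ge-Cd\ \text{ on }[t,s]\quad\Longrightarrow\quad\psi_0(s,y)-\psi_0(s,x)\ge-Cd. \tag{12}$$
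Second, if the pair at time $s$ satisfies (b), then
$$\psi_0(s,x)\ge-\Lambda d,\qquad \psi_0(s,y)\le\Lambda d. \tag{13}$$

The construction has two phases. In the first, take $\chi(w)=w$ and $\gamma(t)=\gamma_0:=\kappa/(8M)$, and require $C_0\tau_0\le\gamma_0/2$. Initially $w\le\Lambda d<\eta$. The phase ends at the first time $s_0$ with $w=\eta$, or at $s_0=t_1$ if there is none. We claim that the paths can be chosen so that, on $[t,s_0]$,
$$w\ge-Cd,\qquad E\le C_1\eta,\qquad\text{(b) occurs for a total time at most }C\theta. \tag{14}$$

**First phase, Type II.** Apply Lemma 1 with (10). By (11), $\gamma E\le w+Cd$, which gives the first two bounds in (14).

On either path, $|p-\nabla\psi|\le\gamma_0+\Lambda C_1\eta\le\kappa/(4M)$ if $\theta_0$ is small. The function $H$ is $M$-Lipschitz in $p$, and $\widehat H(\zeta,D\psi)$ has constant sign on $O$. If this sign is negative, (6) gives
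$$\frac d{ds}\psi(s,x)\le\widehat H\big((s,x),D\psi(s,x)\big)+2M|p-\nabla\psi(s,x)|\le-\kappa/2 .$$
If it is positive, (6) gives $\frac d{ds}\psi(s,y)\ge\kappa/2$ in the same way.

By (12) and (13), case (b) forces $|\psi_0|\le Cd$ on both paths. Apply Lemma 2 with $j=\rho'$ to $\psi_0$ along the appropriate path. The duration of (b) is at most $Cd^{1/\rho'}\le C\theta$.

**First phase, Type III.** For $|p'|\le\kappa$,
$$p'\cdot f^*=H(\zeta,\nabla\psi+p')-H(\zeta,\nabla\psi)\le\max_{a,b}\,p'\cdot f .$$
Thus $f^*\in\operatorname{co}f(\zeta,\mathbb A,\mathbb B)$. By Peano's theorem, there is a relaxed path $x^*$ on $[t,t_1]$ with $\dot x^*=f^*$ and $x^*(t)=x$.

Apply Lemma 1 with $p$ given by (10) for the pair $(x,x^*)$, and $q$ given by (10) for the pair $(x^*,y)$. In both, evaluate $\nabla\psi$ on $x^*$. Since $\gamma\le\kappa$, we have $p\cdot\dot x^*=H(s,x^*,p)$ and $q\cdot\dot x^*=H(s,x^*,q)$.

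So (11) applies to both pairs. Writing $E_i,w_i$ for their quantities, we obtain $\gamma E_i\le w_i+Cd$ for $i=1,2$. Since $w=w_1+w_2$ and $E\le E_1+E_2$, the first two bounds in (14) follow. Also $w_i\ge-Cd$, so (12) gives
$$\psi_0(s,x)-Cd\le\psi_0(s,x^*)\le\psi_0(s,y)+Cd .$$
By (13), case (b) forces $|\psi_0(s,x^*)|\le Cd$. Lemma 2 with $j=k'$ bounds its duration by $Cd^{1/k'}\le C\theta$. This proves (14).

**Second phase, both types.** Suppose $s_0<t_1$, so that $w(s_0)=\eta$. Choose $\chi$ with $\chi(w)=w$ for $w\le\eta$, with $\chi\le2\eta$, and with $0\le\chi'\le1$. We may assume $C_1\ge1$.

Restart Lemma 1 at $s_0$ with (10) and $\gamma(s_0)=1/(2C_1)$, and require $C_0\tau_0\le1/(4C_1)$. By (11) and (14),
$$\gamma E-\chi(w)\le-\eta/2\qquad\text{on }[s_0,t_1].$$
Hence $E\le C\eta$ and $w\ge\chi(w)\ge\eta/2$ there. Together with $w\ge-Cd$ on $[t,s_0]$, Taylor's formula gives, for $s>s_0$,
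$$\psi_0(s,y)-\psi_0(s,x)\ge-Cd+\frac{\eta\,(s-s_0)^{\rho'-1}}{2(\rho'-1)!}.$$
By (13), case (b) requires $(s-s_0)^{\rho'-1}\le C_2d/\eta$. Taking $\Gamma_0>C_2$ yields
$$(s-s_0)^{\rho'-1}<\theta^{\rho-1}\le\theta^{\rho'-1}.$$
This is impossible if $\rho'=1$, and it forces $s-s_0<\theta$ otherwise.

Over both phases, bad pairs occur for a total time at most $C(\eta+\theta)$. The integrand in (7) is at most $1$ at those times and nonpositive at all others. ∎

#### 3) Iteration

Let $|x-y|\le\epsilon\le1$, and put $\theta=(\Gamma^{N-1}\epsilon)^\alpha$. We claim that
$$W^\epsilon(t,x,z)-W_\epsilon(t,y,z)\le C\epsilon^\alpha. \tag{15}$$
This is immediate for $t=T$. If $\theta>\theta_0$, then (5) and (8) bound the left side by $e^{LT}+T\le(e^{LT}+T)\theta/\theta_0$, as required.

Otherwise, define $d_i=\epsilon(\Gamma\theta^{1-\rho})^i$. By the choice of $\alpha$,
$$\epsilon=d_0\le\dots\le d_{N-1}=\theta^k,\qquad d_N=\Gamma\theta^{k+1-\rho}\le\Gamma\theta .$$
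Split $[t,T]$ into $N$ equal intervals and apply Lemma 3 successively with $d=d_0,\dots,d_{N-1}$. The concatenated paths remain within $\Gamma\theta$ of each other. Up to any time $\tau$, the integral of $h^\epsilon$ along the upper path exceeds that of $h_\epsilon$ along the lower path by at most $N\Gamma\theta$.

Since $c_1,c_2,g$ are $1$-Lipschitz, it follows that
$$J_{h^\epsilon}(x(\cdot),z)-J_{h_\epsilon}(y(\cdot),z)\le N\Gamma\theta .$$
Now (5) gives (15). Taking $x=y$ and using Proposition 2 proves part 1.

Taking $\epsilon=|x-y|$ in (15), and exchanging $x$ and $y$, gives the Hölder bound in the state. The bound in $z$ follows from the definition of $W$.

For $t<t'$, take $\epsilon=M(t'-t)\le1$. Along any trajectory on $[t,t']$, each of $x,z,c_1,G$ changes by at most $\epsilon$. Because $c_1\le W_\epsilon\le\max\{c_1,G\}$, we have $|\Phi_{t,t'}(u)-u|\le\epsilon$ for $u=W_\epsilon(t',X(t'))$. The bounds already proved give $|u-W(t',x,z)|\le C\epsilon^\alpha$. By (4) and part 1, $|W(t,x,z)-W(t',x,z)|\le C\epsilon^\alpha$. This proves part 2. ∎

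### D. Proofs of Corollary 1 and Proposition 3

*Corollary 1.* The inclusions follow from Theorem 1 and Proposition 2. Since $W_\epsilon\ge c_1$,
$$\mathcal O_Q^\epsilon\setminus\mathcal I_Q^\epsilon\subseteq\{\zeta\in\mathbb C_1:\ |W(\zeta,Q)|\le C\epsilon^\alpha\}.$$
Under the stated assumptions, the sets on the right have finite measure and decrease to a null set. ∎

*Proposition 3.* Let $m(\lambda)$ be the supremum, over relaxed paths, of the time spent within distance $\lambda$ of $\Sigma$. We first show that $m(\lambda)\to0$ as $\lambda\to0$.

Otherwise, there are $m_0>0$ and relaxed paths $x_j$, extended to $[0,T]$, that spend time at least $m_0$ within $1/j$ of $\Sigma$. A subsequence converges uniformly to a relaxed path. The limit spends time at least $m_0$ within every positive distance of the closed set $\Sigma$, and hence in $\Sigma$. This contradicts the hypothesis.

Fix $\lambda>0$. The boundary points at distance at least $\lambda/2$ from $\Sigma$ form a compact set covered by finitely many charts. So there are constants $r\le\lambda/2,\kappa,\Lambda,\rho,k$ for which Lemma 3 applies at every $(t,x)$ at distance at least $\lambda$ from $\Sigma$.

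Repeat the iteration of Appendix C. When a step starts with the upper path within $\lambda$ of $\Sigma$, use (8) in place of Lemma 3. The distance bound in (7) still holds. The upper path stays within $2\lambda$ of $\Sigma$ during such a step, so these steps have total length at most $m(2\lambda)$. For small $\epsilon$ we obtain
$$\sup(W^\epsilon-W_\epsilon)\le N\Gamma\theta+m(2\lambda).$$
Let $\epsilon\to0$ and then $\lambda\to0$. ∎

### E. Proof of Theorem 2

**1)** Take $n=2$, $f=0$, and
$$\mathbb C_2=\{x_1\le t^k\},\qquad \mathbb T=\{x_2\le t\},\qquad \mathbb C_1=\{x_1\le1\}.$$
With $\psi_0=x_1-t^k$ and $f^*=0$, every ball is a Type III chart of order $(1,k)$.

Start at $t=0$, $x=(\ell^k,\ell)$, $z=0$, with $\ell$ small. At time $\tau$, the violation time is $\min\{\tau,\ell\}$. For $\tau<\ell$ we also have $g\ge(\ell-\tau)/\sqrt2$. Thus $W\ge\ell/3$.

Stopping at $\tau=\ell$ gives $W_\epsilon\le\ell^{k+1}/\epsilon$. The choice $\ell^k=\epsilon/6$ yields $W-W_\epsilon\ge\ell/6$.

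**2)** *The system.* Let $\bar y$ be $4$-periodic, zero on $[0,1]$, and smooth and negative on $(1,4)$. Require it to equal $-(s-1)^2/2$ just after $1$ and $-(4-s)^2/2$ just before $4$. Let $\bar a$ be $4$-periodic, equal to $0$ on $[0,1)$ and to $-1$ on $[1,4)$.

Then $u=\ddot{\bar y}-\bar a$ extends to a smooth function that vanishes near the zero set of $\bar y$. Hence $u\le R|\bar y|$ for some $R\ge1$. Let $\lambda:\mathbb R\to[0,10]$ be Lipschitz and $4$-periodic, equal to $0$ on $[0,1]$ and to $10$ on $[2,3]$.

Write $Y=x_1-\bar y$ and $Z=x_2-\dot{\bar y}$. With $a\in[-1,0]$ and no disturbance, consider
$$\dot x_1=x_2,\qquad \dot x_2=a+\min\{u+\lambda x_3,\ \tfrac12+R|x_1|\},\qquad \dot x_3=|Y|+|Z| .$$
Clip each right-hand side to $[-R',R']$, where $R'=3+\max|\dot{\bar y}|+\max|u|$. Let $T=4j$ and
$$\mathbb C_2=\{x_1\le0\},\qquad \mathbb C_1=\{x_3\le1\},\qquad \mathbb T=\{x_3\le t-T\}.$$

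*Regularity.* Consider a ball of radius $1/(8R)$ that meets the soft boundary. If $|x_2|<1$ throughout it, then $(x_1,x_2)$ is a chain and $\widehat H(\zeta,Dx_2)\le-\frac14$. Otherwise $|\widehat H(\zeta,Dx_1)|\ge\frac12$ throughout it. The constraint is therefore $(2,2)$-regular, with constants independent of $T$.

*Lower bound on $W$.* Start at $t=0$, $x=(d,0,0)$, $z=0$, with $d>0$. Suppose a control has payoff at most $\theta$, attained at time $\tau$, where $0<\theta\le\theta_1\le\frac14$. The violation time is then at most $\theta$. Since $x_3$ is nonnegative and nondecreasing, the target term gives $\tau\ge T-2\theta$ and $x_3\le2\theta$ on $[0,\tau]$.

The function $\dot x_3$ is nonnegative and uniformly Lipschitz, with integral at most $2\theta$ on $[0,\tau]$. Hence $|Y|+|Z|\le C\sqrt\theta$ there. For $\theta_1$ small, no clipping occurs and the minimum equals its first argument. On $[0,\tau]$ we thus have
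$$\dot Y=Z,\qquad \dot Z=a-\bar a+\lambda x_3,\qquad \dot x_3=|Y|+|Z| .$$

Put $d_i=d(4\theta)^{-i}$. We prove by induction, for $0\le i<j$, that
$$Y(4i)\ge d_i,\qquad x_3(4i+1)\ge d_{i+1}. \tag{16}$$
The first inequality holds for $i=0$. Assume it for some $i$.

On $[4i,4i+1]$ we have $Y=x_1$ and $\dot Z=a\le0$. The bound on the violation time forces $Y\le0$ somewhere in $[4i,4i+2\theta]$. So $Z\le-d_i/(2\theta)$ at some time in that interval, and this persists until $4i+1$. Integrating $\dot x_3\ge|Z|$ gives the second inequality in (16).

If $i<j-1$, put $\omega=x_3(4i+2)\ge d_{i+1}$. At some $s'\in[4i+1,4i+2]$ we have $|Y|+|Z|\le\omega$. On $[4i+1,4i+4]$, we have $\dot Z\ge\lambda x_3\ge0$. Thus $Z\ge-\omega$ on $[s',4i+3]$ and $Z\ge9\omega$ on $[4i+3,4i+4]$. Therefore
$$Y(4i+4)\ge-\omega-2\omega+9\omega\ge d_{i+1},$$
which completes the induction.

It follows that $d_j\le2\theta$, so $d\le(4\theta)^{j+1}$. We conclude that
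$$W\ge\min\{\theta_1,\ \tfrac14d^{1/(j+1)}\}.$$

*Upper bound on $W_\epsilon$.* From the origin, the control $\bar a$ produces the trajectory $(\bar y,\dot{\bar y},0)$. It satisfies both constraints and reaches the target at time $T$. From $(d,0,0)$, the same control stays within $O(d)$ of that trajectory by Grönwall's inequality. Hence $W_\epsilon\le C_Td/\epsilon$ for $\epsilon\le1$.

Choose $d=(\epsilon/(8C_T))^{(j+1)/j}$. For small $\epsilon$,
$$W-W_\epsilon\ge\tfrac18\big(\epsilon/(8C_T)\big)^{1/j},\qquad 1/j=4/T .$$

**3)** If $H(x,\nabla c_2(x))\ne0$ on the boundary, every boundary point lies in a Type II chart of order $(1,1)$, with $\psi_0=c_2$. Compactness and Theorem 1 give the upper bound.

Otherwise, let $x_0$ be a boundary point with $H(x_0,\mathbf n)=0$, where $\mathbf n=\nabla c_2(x_0)$ is the unit outer normal. Take
$$\mathbb T=\{\mathbf n\cdot(x-x_0)\le3M(t-T/2)\},\qquad \mathbb C_1=\{|x-x_0|\le1\}.$$
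For small $\ell$, choose $a_0\in\mathbb A$ and a Borel map $\beta:\mathbb A\to\mathbb B$ such that, for all $a,b$,
$$\mathbf n\cdot f(x_0,a_0,b)\le0,\qquad \mathbf n\cdot f(x_0,a,\beta(a))\ge-\ell .$$
By the Lipschitz bounds, there is $C_*>0$, independent of $\ell$, with the following property. Within distance $3M\ell$ of $x_0$, the control $a_0$ ensures $\frac d{ds}c_2\le C_*\ell$, and the strategy $\beta$ ensures $\frac d{ds}c_2\ge-C_*\ell$.

Start at $t=T/2-\ell$, $x=x_0+4C_*\ell^2\mathbf n$, $z=0$. For small $\ell$, we have $3C_*\ell^2\le c_2(x)\le4C_*\ell^2$. All trajectories stay within $3M\ell$ of $x_0$ on $[t,t+2\ell]$.

Under $\beta$, the soft constraint is violated throughout this interval. For $\tau\le t+\ell/2$, we have $g\ge M\ell/\sqrt{1+9M^2}\ge\ell/4$. For later $\tau$, the violation time is at least $\ell/2$. Thus $W\ge\ell/4$.

Under $a_0$, we have $c_2\le6C_*\ell^2$ on the same interval, and the state is in the target at time $t+2\ell$. Thus
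$$W_\epsilon\le\max\{6C_*\ell^2,\ 12C_*\ell^3/\epsilon\}.$$
With $\ell^2=\epsilon/(96C_*)$ and $\epsilon$ small, this is at most $\ell/8$. Hence $W-W_\epsilon\ge\ell/8=c\sqrt\epsilon$. ∎
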